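# The Detection Boundary for Testing the Equality of Large Rank Correlation Matrices under Fully Nonparametric Models

Claude

*Autonomous unpublished manuscript*

Rank correlations are used because they need no distributional model, yet the limits of high dimensional correlation testing are understood mainly in Gaussian or weakly dependent models. We determine these limits for the comparison of two $d\times d$ Kendall's tau matrices under arbitrary copulas. For matrices with bounded spectrum, the transition between sparse and dense alternatives occurs at $d^{3/2}$ differing entries instead of $d$. The squared Frobenius separation for dense alternatives is $\min\{d^{3/2}/n,d\}$ instead of $d/n$. We obtain nonasymptotic minimax rates for all sparsity levels and spectral bounds, and the exact detection boundary in the sparse range. The boundary is attained adaptively, whenever $\log d=o(n)$, by one test that keeps its level at every sample size and under every null distribution. The test applies to any U-statistic based matrix with bounded kernels.

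## 1. Introduction

Let $P_1$ and $P_2$ be distributions on $\mathbb R^d$, from which we observe independent i.i.d. samples of sizes $n_1$ and $n_2$, and put $n=\min\{n_1,n_2\}$. Let $\mathbf U_1$ and $\mathbf U_2$ be their U-statistic based correlation matrices, for instance their Kendall's tau matrices. We study the problem

$$\mathbf H_0:\mathbf U_1=\mathbf U_2\qquad\text{versus}\qquad \mathbf H_1:\mathbf U_1\ne\mathbf U_2,\tag{1.1}$$

where $d$ may be far larger than $n$. The null hypothesis allows the two marginal laws and the two copulas to differ.

For covariance matrices, Li and Chen (2012) use the Frobenius norm against dense differences, and Cai, Liu and Xia (2013) use the sup-norm against sparse ones. In the Gaussian one-sample problem, the optimal squared Frobenius separation is $d/n$ (Cai and Ma, 2013). The benchmark for sparse signals is due to Ingster (1997) and Donoho and Jin (2004). Among $N$ independent normal variables, $N^{1-\beta}$ means of size $\sqrt{2r\log N}$ can be detected if $r>\rho(\beta)$ and cannot be detected if $r<\rho(\beta)$, where

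$$\rho(\beta)=(\beta-1/2)_+\ \text{ for }\beta\le 3/4,\qquad \rho(\beta)=(1-\sqrt{1-\beta})^2\ \text{ for }3/4<\beta\le1.$$

A correlation matrix has $N\asymp d^2$ entries, so this suggests a transition at about $d$ differing entries.

Zhou, Han, Zhang and Liu (2019) pose (1.1) in a fully nonparametric model. They derive a Gumbel limit for a Jackknife-studentized maximum, assuming sparsity, a fourth-order decorrelation condition and $\log d=O(n^{1/3-\epsilon})$. They also prove rate optimality against one differing entry, by means of a Gaussian submodel. This leaves open what can be detected in the nonparametric model when many entries differ.

This paper makes three contributions. First, suppose that two Kendall's tau matrices have spectral norm at most $M$ and differ in $s$ entries. We show that the minimax squared Frobenius separation is of order

$$\frac sn\log\Big(1+\frac{\sqrt{d^3M}}{s}\Big),$$

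until this quantity comes within a logarithmic factor of the largest possible squared distance. Secondly, we find the exact detection boundary. For bounded spectrum it is

$$\rho_{1/2}(\beta)=\begin{cases}0,&0<\beta\le 1/4,\\ \beta-1/4,&1/4<\beta\le3/8,\\ \big(\sqrt{1/2}-\sqrt{1/2-\beta}\big)^2,&3/8<\beta\le1/2,\\ \beta,&1/2<\beta\le1.\end{cases}\tag{1.2}$$

Thus, even if $d^{3/2-\epsilon}$ entries differ, they must differ by the same order $\sqrt{\log d/n}$ as a single entry. Thirdly, we construct a test that is valid in finite samples and attains the boundary without knowing the sparsity, the signal strength or the spectral bound. On well-conditioned meta-elliptical models, the same test detects everything above the classical curve $\rho$.

### 1.1. More Related Works

Chen (2018) calibrates maxima of U-statistics by the bootstrap, without sparsity. Chakraborty and Das (2026) treat Hilbert space norms of U-statistics and express the separation radius through their covariance operator. Han, Chen and Liu (2017) and Leung and Drton (2018) prove rate optimality for rank tests of mutual independence, a null hypothesis that determines the copula.

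The closest work on sparse and faint differences is Chen, Guo and Qiu (2023). They compare covariance matrices of sub-Gaussian, $\beta$-mixing vectors by thresholding. When $\log d\asymp n^{a}$ with $0<a<1/5$, their test attains $\rho(\beta)$ for $\beta\ge5/8$ and has a higher boundary for $1/2<\beta<5/8$. Hall and Jin (2008) find the rescaled curve $(1-\kappa)\rho(\beta/(1-\kappa))$ as the boundary of higher criticism in a strongly dependent Gaussian time series, where other tests do better. Here that curve is part of a minimax boundary, with $\kappa$ determined by the structure of rank correlation matrices.

The polynomial statistics we use are of the type introduced, with fixed order, by He, Xu, Wu and Pan (2021). Shu and Zhu (2027) bootstrap them for orders up to a multiple of $\log n/\log\log n$. We need orders proportional to $\log d$ and a different power analysis. The form of our rate parallels the Gaussian sequence result of Collier, Comminges and Tsybakov (2017). Our lower bounds use the classical Walsh construction of pairwise independent signs, Ingster's truncated second moment method, and the perturbations of Paninski (2008).

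### 1.2. Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The positive and negative parts of $x$ are $x_+$ and $x_-$. The relations $\lesssim$ and $\asymp$ hold up to constant factors. "With high probability" means with probability tending to one. The index $a\in\{1,2\}$ labels the samples.

### 1.3. Paper Organization

Section 2 presents the test and its properties for general kernels. Section 3 gives the minimax results for Kendall's tau, and Section 4 discusses them. Appendices A and B contain the detailed proofs.

## 2. An Adaptive Procedure for Testing U-Statistic Based Matrices

Let $E$ be the set of matrix entries being compared, and put $N=|E|\ge3$ and $L=\log N$. Each $e\in E$ has a symmetric kernel $\Phi_e$ of fixed order $m$ with $|\Phi_e|\le1$. Evaluate the kernels at $m$ independent draws from $P_a$. Let $u_{a,e}$ be the mean of $\Phi_e$, and let $\zeta_{a,e}$ be the variance of its conditional mean given the first draw. Let $\boldsymbol\Gamma_a$ be the $N\times N$ covariance matrix of $(\Phi_e)_{e\in E}$. We set

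$$\delta_e=u_{1,e}-u_{2,e},\qquad \sigma_e^2=m^2(\zeta_{1,e}/n_1+\zeta_{2,e}/n_2).$$

### 2.1. The Testing Procedure

Fix $\alpha\in(0,1)$ and define

$$\omega=\min\{(n/L)^{1/8},L\},\quad B=\lceil n/\omega\rceil,\quad B_0=\lceil n/\omega^2\rceil,\quad b_a=\lfloor n_a/(B+2B_0)\rfloor.$$

If $\min_a b_a<m$, the test accepts. Otherwise, take $B+2B_0$ disjoint blocks of size $b_a$ from sample $a$, and pair the blocks of the two samples. For each pair, form the difference of the two vectors of U-statistics. This gives i.i.d. vectors $D_1,\dots,D_B,D'_1,\dots,D'_{2B_0}$ in $[-2,2]^E$, with mean $\delta$ and some covariance matrix $\mathbf C$.

The primed vectors serve as a pilot sample. Put

$$\widehat{\mathbf C}=\frac1{2B_0}\sum_{t=1}^{B_0}(D'_{2t}-D'_{2t-1})(D'_{2t}-D'_{2t-1})^T,\qquad \eta=\sqrt{\frac{128\log(6N^3/\alpha)}{B_0}},$$

and $v_e=\widehat C_{ee}+\eta+\omega^{-2}$. The standardized values $w_{t,e}=D_{t,e}/\sqrt{Bv_e}$ are bounded by $\bar w=2\omega/\sqrt B$. Define

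$$Z_e=\sum_{t=1}^Bw_{t,e},\qquad W_{e,k}=\sqrt{k!}\sum_{t_1<\dots<t_k}w_{t_1,e}\cdots w_{t_k,e},\qquad T_k=\sum_{e\in E}W_{e,k},\tag{2.1}$$

$$p_e=2\exp\Big(-\frac{Z_e^2}{2+\bar w|Z_e|}\Big),\qquad \widehat V_k=\sum_{e,e'\in E}\Big(\frac{|\widehat C_{ee'}|+\eta}{\sqrt{v_ev_{e'}}}\Big)^k.$$

Order the $p_e$ as $p_{(1)}\le\dots\le p_{(N)}$. The test $\mathrm T_\alpha$ rejects $\mathbf H_0$ if

$$p_{(j)}\le\frac{\alpha j}{3N(1+L)}\quad\text{for some }j,\tag{2.2}$$

or if

$$T_k>\sqrt{3L\widehat V_k/\alpha}\quad\text{for some even }k\in[2,L].\tag{2.3}$$

Rule (2.2) is the test of Hommel (1983). The number $W_{e,k}/\sqrt{k!}$ is the coefficient of $z^k$ in $\prod_t(1+zw_{t,e})$, so $\mathrm T_\alpha$ can be computed in polynomial time.

### 2.2. Theoretical Properties

**Theorem 2.1.** For all $n_1,n_2,N$ and all $P_1,P_2$ satisfying $\mathbf H_0$, we have $\mathbb P(\mathrm T_\alpha=1)\le\alpha$.

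The power analysis uses three conditions. They concern the scaling, the nondegeneracy of the differing entries, and the strength of dependence.

> **(C1)** $n_1\asymp n_2$, $N\to\infty$ and $\log N=o(n)$.
>
> **(C2)** $\zeta_{1,e}+\zeta_{2,e}\ge c_0$ whenever $\delta_e\ne0$, where $c_0\in(0,1/2]$ is fixed.
>
> **(C3)** $\max_a\|\boldsymbol\Gamma_a\|_2\le\Lambda_N$ for a given sequence $\Lambda_N=N^{\kappa+o(1)}$ with $\kappa\in[0,1]$.

Condition (C3) always holds with $\kappa=1$. For $\beta\in(0,1]$ and $r>0$, let $\mathbb A(\beta,r)$ be the set of pairs $(P_1,P_2)$ that satisfy (C2) and

$$\big|\{e:\ \delta_e\neq0,\ |\delta_e|\ge\sigma_e\sqrt{2rL}\}\big|\ge N^{1-\beta}.$$

The remaining differences may have any sizes and signs. Define

$$\rho_\kappa(\beta)=\lambda\,\rho(\beta/\lambda),\qquad\lambda=\max\{1-\kappa,\beta\}.\tag{2.4}$$

Then $\rho_0=\rho$, $\rho_1(\beta)=\beta$, and $\rho_{1/2}$ is given by (1.2).

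**Theorem 2.2.** Assume (C1) and let $r>\rho_\kappa(\beta)$. Then $\mathbb P(\mathrm T_\alpha=1)\to1$, uniformly over the pairs in $\mathbb A(\beta,r)$ that satisfy (C3). This remains true if $\alpha\to0$ with $\log(1/\alpha)=o(L)$.

We outline the proof, which is given in full in Appendix A.

**Step (i) (Sketch).** We bound from below the number of large $|Z_e|$, using only pairwise correlations. This shows that (2.2) suffices when $\beta\ge3(1-\kappa)/4$.

**Step (ii) (Sketch).** For smaller $\beta$, we choose an order $k\asymp L$ from the profile of the differences.

**Step (iii) (Sketch).** The variance of $T_k$ can exceed its squared mean. We therefore compare the positive and negative parts of the $W_{e,k}$ directly, through deterministic bounds on elementary symmetric polynomials.

**Remark 2.3.** Each $W_{e,k}$ has null mean exactly zero, so no tail probability has to be approximated. Correlations enter the null variance through their $k$-th powers. For $k\asymp L$, an entrywise accuracy of $o(1)$ in their estimates is therefore enough. These two facts allow the range $\log N=o(n)$.

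## 3. Applications to Testing Large Kendall's tau Correlation Matrices

We now take $E=\{(i,j):i<j\}$, $N=d(d-1)/2$ and $\Phi_{ij}(x,x')=\operatorname{sign}(x_i-x_i')\operatorname{sign}(x_j-x_j')$. If $X,X'$ are independent draws from one distribution and $\xi=\operatorname{sign}(X-X')$, then its Kendall's tau matrix is $\mathbf U=\mathbb E\,\xi\xi^T$.

### 3.1. Theory under Fully Nonparametric Models

Let $\mathcal P(M)$ be the set of all pairs of distributions with continuous marginals and $\max_a\|\mathbf U_a\|_2\le M$. It contains every such pair whose matrices have at most $M$ nonzero entries in each row. The spectral restriction is void for $M\ge d$.

**Lemma 3.1.** Every distribution satisfies $\|\boldsymbol\Gamma\|_2\le d\|\mathbf U\|_2/2$.

***Proof.*** Arrange a unit vector of $\mathbb R^E$ as a symmetric matrix $\mathbf A$ with zero diagonal, so that $\|\mathbf A\|_F^2=2$. The corresponding combination of kernels is $\xi^T\mathbf A\xi/2$. Since $\|\xi\|_2^2\le d$,

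$$\mathbb E(\xi^T\mathbf A\xi)^2\le d\,\mathbb E\|\mathbf A\xi\|_2^2=d\operatorname{tr}(\mathbf A^2\mathbf U)\le2d\|\mathbf U\|_2.\qquad\square$$

The next two theorems show that this bound determines the difficulty of (1.1). Fix $\alpha\in(0,1/2)$. Within $\mathcal P(M)$, consider testing $\mathbf H_0$ against the pairs with at most $s$ nonzero $\delta_e$ and $\|\mathbf U_1-\mathbf U_2\|_F^2\ge t$. Let $t^*$ be the infimum of those $t$ for which some test has both error probabilities uniformly at most $\alpha$. An empty alternative counts as testable.

**Theorem 3.2.** (Minimax rates) Let $n,d\ge4$, $2\le M\le2d$ and $1\le s\le N$. Put

$$s_*=\sqrt{d^3M},\qquad\psi=\frac sn\log\Big(1+\frac{s_*}s\Big).$$

With constants depending only on $\alpha$,

$$\min\{\psi,\ s,\ dM/\log d\}\ \lesssim\ t^*\ \lesssim\ \min\{\psi,\ s,\ dM\}.$$

The factor $\log d$ can be removed if $s\le dM$ or $s=N$. In particular, without sparsity,

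$$t^*\asymp\min\{\sqrt{d^3M}/n,\ dM\}.$$

**Theorem 3.3.** (Detection boundary) Assume (C1). Let $M=2d^\gamma$ with $\gamma\in[0,1]$, put $\kappa=(1+\gamma)/2$, and let $\beta\in(0,1]$.

(i) If $r>\rho_\kappa(\beta)$, then $\inf_{\mathbb A(\beta,r)\cap\mathcal P(M)}\mathbb P(\mathrm T_\alpha=1)\to1$.

(ii) Let $0<r<\rho_\kappa(\beta)$. If $\beta<1-\kappa$, assume also that $n\ge N^{1-\kappa-\beta}L^3$. Then every sequence of tests $\mathrm T$ of level $\alpha$ on $\mathcal P(M)$ satisfies

$$\limsup\ \inf_{\mathbb A(\beta,r)\cap\mathcal P(M)}\mathbb P(\mathrm T=1)\le\alpha.$$

Part (i) follows from Theorem 2.2 and Lemma 3.1, because $dM\asymp N^\kappa$. The other statements are proved in Appendix B.

**Remark 3.4.** The matrices $\mathbf U_a$ are positive semidefinite with trace $d$. Hence, on $\mathcal P(M)$,

$$\|\mathbf U_1-\mathbf U_2\|_F^2\le\|\mathbf U_1\|_F^2+\|\mathbf U_2\|_F^2\le2dM.\tag{3.1}$$

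It follows that $\mathbb A(\beta,r)\cap\mathcal P(M)$ is empty unless $n\gtrsim N^{1-\kappa-\beta}L$. The sample size condition in (ii) is thus necessary up to a factor $L^2$.

**Remark 3.5.** For $M=2$, our least favorable null distribution has $\mathbf U_1=\mathbf U_2=\mathbf I_d$ and $\zeta_{a,e}=1/3$ for all $e$. It meets the sparsity and nondegeneracy assumptions of Zhou et al. (2019). What excludes it is their fourth-order Assumption (A3). Their test detects a single standardized difference of size $4\sqrt{\log d}$, and Theorem 3.3 shows that no test improves on this order for any $\beta>1/4$. Moreover, if $n=o(\sqrt d)$, no test has nontrivial minimax power even at the largest possible order $\|\mathbf U_1-\mathbf U_2\|_F^2\asymp d$; see the end of Appendix B.3.

### 3.2. Theory under Semiparametric Meta-Elliptical Models

A distribution with continuous marginals is meta-elliptical if strictly increasing transformations of its coordinates make it elliptical. Let $\boldsymbol\Sigma$ be its latent correlation matrix. Gaussian copulas are a special case.

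**Corollary 3.6.** Let $P_1,P_2$ be meta-elliptical, with the eigenvalues of both latent correlation matrices in a fixed interval $[\lambda_0,\lambda_1]\subset(0,\infty)$. Under (C1), $\mathrm T_\alpha$ is uniformly consistent against such pairs in $\mathbb A(\beta,r)$ whenever $r>\rho(\beta)$. In this model the upper bound of Theorem 3.2 holds with $s_*=d$, and with constants depending also on $\lambda_0,\lambda_1$.

***Proof.*** By Theorem 2.2 and Appendix B.1, it suffices to show that $\|\boldsymbol\Gamma\|_2=O(1)$. A difference of two i.i.d. elliptical vectors is elliptical. Hence $\xi$ has the law of $\operatorname{sign}(Z)$ with $Z\sim N(0,\boldsymbol\Sigma)$, and $U_{ij}=(2/\pi)\arcsin\Sigma_{ij}$. This is a convex combination of entrywise powers of $\boldsymbol\Sigma$, so $\|\mathbf U\|_2\le\lambda_1$ by Schur's inequality.

Following Barber and Kolar (2018), write $Z=Z'+\sqrt{\lambda_0}Z''$ with $Z''$ standard normal and independent of $Z'$. Given $Z'$, the signs are independent, and each conditional mean $\bar\xi_i$ is a $\lambda_0^{-1/2}$-Lipschitz function of $Z'_i$. Take $\mathbf A$ as in Lemma 3.1. The conditional Efron–Stein inequality and the Gaussian Poincaré inequality give

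$$\operatorname{Var}(\xi^T\mathbf A\xi/2)\le\mathbb E\|\mathbf A\xi\|_2^2+\frac{\lambda_1}{\lambda_0}\mathbb E\|\mathbf A\bar\xi\|_2^2\le2\lambda_1\Big(1+\frac{\lambda_1}{\lambda_0}\Big).\qquad\square$$

Since $\rho(\beta)<\rho_{1/2}(\beta)$ for $1/4<\beta<1$, the fully nonparametric problem is strictly harder throughout this range.

## 4. Summary and Discussion

Against one differing entry, a fully nonparametric comparison of Kendall's tau matrices has the Gaussian rate. Against many entries it does not. A sign vector can have identity correlation while its $d^2/2$ pairwise products form only about $d$ distinct random variables. Theorems 3.2 and 3.3 show that this is the worst case, both for rates and for constants.

Some questions remain. Theorem 3.2 leaves a logarithmic gap when $dM<s<N$ and $\psi>dM/\log d$. We do not claim that the constant in Corollary 3.6 is optimal within the semiparametric model. Finally, the critical values of $\mathrm T_\alpha$ are conservative, and we have not studied the test numerically. A sharper calibration would be needed for routine use.

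## Appendix A. Proofs for Section 2

### A.1. Two lemmas on symmetric polynomials

Let $S_k$ denote the $k$-th elementary symmetric polynomial in $B$ variables.

**Lemma A.1.** Let $w_1,\dots,w_B$ be bounded i.i.d. vectors whose sum has mean $\mu$ and covariance $\mathbf R$, with all $R_{ee}\le1$. Define $W_{e,k}$ by (2.1). For every $I\subset E$,

$$\mathbb EW_{e,k}=\sqrt{k!}\binom Bk\Big(\frac{\mu_e}B\Big)^k,\qquad\operatorname{Var}\Big(\sum_{e\in I}W_{e,k}\Big)\le\|\mathbf R\|_2\sum_{e\in I}\exp(2\sqrt k|\mu_e|).$$

If $\mu=0$, then also $\operatorname{Var}(T_k)\le\sum_{e,e'}|R_{ee'}|^k$.

***Proof.*** We may assume $k\le B$. Let $\tilde w$ be the centered array. Then

$$S_k(w_{\cdot,e})=\sum_{j=0}^k\binom{B-j}{k-j}(\mu_e/B)^{k-j}S_j(\tilde w_{\cdot,e}).$$

Terms of different orders are uncorrelated, and $\mathbb E\,S_j(\tilde w_{\cdot,e})S_j(\tilde w_{\cdot,e'})=\binom Bj(R_{ee'}/B)^j$. This gives the mean and the last claim. By Schur's inequality, each entrywise power of $\mathbf R$ has norm at most $\|\mathbf R\|_2$. Putting $i=k-j$, the variance is at most

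$$\|\mathbf R\|_2\sum_{e\in I}\sum_{i<k}\frac{k!\,\mu_e^{2i}}{(k-i)!\,(i!)^2}\le\|\mathbf R\|_2\sum_{e\in I}\Big(\sum_{i\ge0}\frac{(\sqrt k|\mu_e|)^i}{i!}\Big)^2.\qquad\square$$

**Lemma A.2.** Fix $y>0$. Let $L\to\infty$ and let $k=2y^2L+O(1)$ be even. Suppose that $w\in\mathbb R^B$ has $\max_t|w_t|\le\bar w=o(L^{-1/2})$ and $\sum_tw_t^2=1+o(1)$. Put $Z=\sum_tw_t$ and $W=\sqrt{k!}\,S_k(w)$.

(a) $|W|\le\exp\{(1+o(1))Z^2/4+o(L)\}$.

(b) If $\theta>0$ is fixed and $|Z|\ge(2y\cosh\theta-o(1))\sqrt{2L}$, then $W\ge N^{\varphi(\theta)-o(1)}$, where $\varphi(\theta)=y^2(1+2\theta+\mathrm e^{-2\theta})$.

The error terms are uniform in $w$.

***Proof.*** Write $q_i=\sum_tw_t^i$.

(a) For complex $z$ with $|z|=\sqrt k$, Taylor expansion gives

$$\log\Big|\prod_t(1+zw_t)\Big|\le Z\operatorname{Re}z-q_2(\operatorname{Re}z)^2+\frac{kq_2}2+o(k)\le\frac{Z^2}{4q_2}+\frac k2+o(k).$$

Cauchy's coefficient bound and Stirling's formula prove the claim.

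(b) Since $k$ is even, we may assume $Z>0$. Choose $Z_0=(2y\cosh\theta+o(1))\sqrt{2L}$ such that

$$Z-Z_0\ge\sqrt k\,\big(q_2/(1-\bar w\sqrt k)-1\big)_+.$$

This is possible because the right side is $o(\sqrt L)$. For $0\le x\le k$, let $r_x$ be the smaller root of $r(Z_0-r)=x$. It increases with $x$, it is at most $\sqrt k$, and $r_k=(1+o(1))\mathrm e^{-\theta}\sqrt k$.

We claim that $S_j\ge S_{j-1}/r_j$ for $1\le j\le k$, where $S_0=1$. If this holds below $j$, then $0<S_{j-i}\le r_j^{i-1}S_{j-1}$ for $1\le i\le j$. Newton's identity and the bound $|q_i|\le q_2\bar w^{i-2}$ for $i\ge2$ give

$$jS_j=\sum_{i=1}^j(-1)^{i-1}q_iS_{j-i}\ge S_{j-1}\Big(Z-\frac{q_2r_j}{1-\bar wr_j}\Big)\ge S_{j-1}(Z_0-r_j)=\frac{jS_{j-1}}{r_j}.$$

This proves the claim. Comparing a monotone sum with its integral, and using $r_x\ge x/Z_0$ near zero,

$$\log S_k\ge-\int_0^k\log r_x\,dx-O(\log L)=-k\log r_k+Z_0r_k-r_k^2/2-O(\log L).$$

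Since $Z_0r_k=k+r_k^2$, Stirling's formula yields $\log W\ge k(1+2\theta+\mathrm e^{-2\theta})/2-o(L)$. $\square$

### A.2. Proof of Theorem 2.1

Each entry of $\widehat{\mathbf C}$ is an average of $B_0$ independent unbiased terms in $[-8,8]$. By Hoeffding's inequality, the event

$$\mathcal E=\{\max_{e,e'}|\widehat C_{ee'}-C_{ee'}|\le\eta\}$$

has probability at least $1-\alpha/(3N)$, whether or not $\mathbf H_0$ holds.

Condition on a pilot sample in $\mathcal E$. Then $(Z_e)$ has covariance $R_{ee'}=C_{ee'}/\sqrt{v_ev_{e'}}$, and $R_{ee}\le1$. Under $\mathbf H_0$, Bernstein's inequality gives $\mathbb P(p_e\le t)\le t$. For such variables, under any dependence, Hommel's inequality states that

$$\mathbb P\Big(p_{(j)}\le\frac{tj}{N\sum_{i\le N}1/i}\text{ for some }j\Big)\le t.$$

Hence (2.2) has probability at most $\alpha/3$. By Lemma A.1, $T_k$ has mean zero and variance at most $\widehat V_k$. Chebyshev's inequality and a union bound show that (2.3) has probability at most $\alpha/3$. $\square$

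### A.3. Proof of Theorem 2.2

Take any sequence of admissible pairs and any sequence of pilot samples in $\mathcal E$. Since $\mathbb P(\mathcal E)\to1$, it suffices to show that the conditional power tends to one along a subsequence. All probabilities below are conditional on the pilot sample.

By (C1), we have $\omega\to\infty$, $\omega\le L$ and $L/n\le\omega^{-8}$. Therefore

$$\eta=O(\omega^{-3}),\qquad\bar w^2L\to0,\qquad L/B\to0,\qquad b_a=(1+o(1))n_a/B\asymp\omega.$$

The variance formula of Hoeffding (1948) gives $C_{ee}=m^2(\zeta_{1,e}/b_1+\zeta_{2,e}/b_2)+O(\omega^{-2})$. By (C2), uniformly over the entries with $\delta_e\ne0$,

$$v_e\asymp1/\omega,\qquad R_{ee}=1-o(1),\qquad\mu_e:=\mathbb EZ_e=(1+o(1))\delta_e/\sigma_e.$$

Put $x_e=|\mu_e|/\sqrt{2L}$ for every $e$. At least $N^{1-\beta}$ entries have $x_e\ge\sqrt r-o(1)$.

A U-statistic is an average of kernels, so $\mathbf C\preceq\boldsymbol\Gamma_1+\boldsymbol\Gamma_2$ by Jensen's inequality. Thus $\|\mathbf R\|_2\le2\omega^2\Lambda_N=N^{\kappa+o(1)}$. Since $\sum_{e'}R_{ee'}^2\le\|\mathbf R\|_2$, every $e$ satisfies

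$$|\{e':|R_{ee'}|>1/\omega\}|\le N^{\kappa+o(1)}.\tag{A.1}$$

Each ratio in $\widehat V_k$ is at most $|R_{ee'}|+O(1/\omega)$. For $k\asymp L$, it follows that

$$\widehat V_k\le N^{1+\kappa+o(1)}(1+o(1))^k+N^2(O(1/\omega))^k\le N^{1+\kappa+o(1)}.\tag{A.2}$$

**Step (i).** The following lemma strengthens a second moment bound by concentration, a device due to Frieze (1990).

**Lemma A.3.** Fix $x>0$ and $u\ge0$. Let $I$ be a nonempty set of entries with $x_e\ge x-o(1)$. Suppose that $u=0$ or $|I|\ge N^{\kappa+u^2}$. With high probability, at least $|I|N^{-u^2-o(1)}$ entries of $I$ satisfy $|Z_e|\ge(x+u-o(1))\sqrt{2L}$.

***Proof.*** Let $Y_e=\operatorname{sign}(\mu_e)(Z_e-\mu_e)$. We have $\mathbb P(|Y_e|>L^{1/4})\le L^{-1/2}$. By Markov's inequality, at least half of the entries of $I$ have $|Y_e|\le L^{1/4}$ with high probability. This settles the case $u=0$.

For $u>0$, let $H=|\{e\in I:Y_e\ge u\sqrt{2L}\}|$. Each $Y_e$ has variance $1-o(1)$ and independent summands bounded by $o(L^{-1/2})$. Under these conditions, Bernstein's inequality and Kolmogorov's converse inequality (Ledoux and Talagrand, 1991, Lemma 8.1) give

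$$\mathbb P(Y_e\ge u\sqrt{2L})=N^{-u^2+o(1)}.$$

If $|R_{ee'}|\le1/\omega$, Bernstein's inequality for $Y_e+Y_{e'}$ bounds the probability of a joint exceedance by $N^{-2u^2+o(1)}$. By (A.1) and the assumption on $|I|$,

$$\mathbb EH^2\le N^{\kappa+o(1)}\mathbb EH+|I|^2N^{-2u^2+o(1)}\le N^{o(1)}(\mathbb EH)^2.$$

Let $Y^*$ be the $\lceil\mathbb EH/2\rceil$-th largest of the $Y_e$, $e\in I$. The Paley–Zygmund inequality gives $\mathbb P(Y^*\ge u\sqrt{2L})\ge N^{-o(1)}$.

Changing one observation of sample $a$ changes each $Y_e$, $e\in I$, by at most $2m/(b_a\sqrt{Bv_e})=O(n^{-1/2})$. The same then holds for $Y^*$. McDiarmid's inequality gives $\mathbb P(|Y^*-\mathbb EY^*|\ge t)\le2\exp(-c_1t^2)$ for a constant $c_1>0$. The two bounds force $\mathbb EY^*\ge(u-o(1))\sqrt{2L}$. A second use of concentration completes the proof. $\square$

If $|Z_e|\ge(z-o(1))\sqrt{2L}$ for a fixed $z$, then $p_e\le N^{-z^2+o(1)}$. In the setting of Lemma A.3, (2.2) therefore holds with high probability provided that

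$$\liminf\log_N|I|-u^2>1-(x+u)^2.$$

Take $x=\sqrt r$, $|I|\ge N^{1-\beta}$ and $u=\sqrt{(1-\kappa-\beta)_+}$. For $\beta\ge1-\kappa$, the condition follows from $r>\beta$. For $\beta<1-\kappa$, it follows from $\sqrt r+u>\sqrt{1-\kappa}$. This proves the theorem for $\beta\ge3(1-\kappa)/4$. Taking a singleton $I$, $x=2$ and $u=0$ also covers any subsequence on which $\max_ex_e\ge2$.

**Step (ii).** We may now assume that $\beta<3(1-\kappa)/4$ and $\max_ex_e\le2$. Decreasing $r$ enlarges the alternative, so we may also assume that $r<(1-\kappa)/4$. Put $h=(1+\kappa)/2$, so that $1-\beta+r>h$. Fix $0<c<x_0<\sqrt r$ with $1-\beta+x_0^2>h+6c$.

The function $A(x)=\log_N|\{e:x_e\ge x\}|$ is upper semicontinuous. Let $x^*_n$ maximize $A(x)+x^2-cx$ over $[c,x_0]$. Along a subsequence, $x_n^*\to x^*$ and $A(x_n^*)+(x_n^*)^2\to J_0$. Comparison with $x_0$ shows that $J_0\ge h+5c$.

Set $y=x^*-c/8$, and take an even $k=2y^2L+O(1)$. Since $y^2<(1-\kappa)/4$, this order occurs in (2.3), and $h-2y^2>\kappa$. Define

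$$g(x)=\max_{0\le z\le2y}\Big\{\frac{z^2}2-(z-x)_+^2\Big\}=\begin{cases}x^2,&x\le y,\\2y^2-(2y-x)_+^2,&x\ge y.\end{cases}$$

Then $g(x)\le x^2$ and $g(x^*)=(x^*)^2-c^2/32$. Let $\tilde x_n$ maximize $A+g$ over $[c,2]$. Along a further subsequence, $\tilde x_n\to\tilde x$ and the maximum tends to some

$$J\ge J_0-c^2/32\ge h+4c.$$

If $\tilde x\le y$, the maximality of $x_n^*$ would give $J\le J_0-c(x^*-\tilde x)\le J_0-c^2/8$, a contradiction. Therefore

$$\tilde x>y,\qquad\lim A(\tilde x_n)=J-g(\tilde x)\ge\kappa+4c+(2y-\tilde x)_+^2.\tag{A.3}$$

**Step (iii).** For $\delta_e\ne0$, the sum $\sum_tw_{t,e}^2$ has mean $R_{ee}+\mu_e^2/B=1+o(1)$. Its variance and its summands are $O(\bar w^2)$. By Bernstein's inequality, it deviates from its mean by more than $(\bar w^2L)^{1/4}$ with probability $o(1/N)$. So Lemma A.2 applies to all these entries on an event $\mathcal F$ of high probability. We bound the three terms in

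$$T_k=\sum_{x_e\ge c}(W_{e,k})_+-\sum_{x_e\ge c}(W_{e,k})_-+\sum_{x_e<c}W_{e,k}.$$

*The positive parts.* Let $u=(2y\cosh\theta-\tilde x)_+$. As $\theta\downarrow0$,

$$\varphi(\theta)=2y^2+2y^2\theta^2+O(\theta^3),\qquad u^2\le(2y-\tilde x)_+^2+2y(2y-\tilde x)_+\theta^2+O(\theta^4).$$

By (A.3), $(2y-\tilde x)_+<y$. Hence a small fixed $\theta$ gives $c':=\varphi(\theta)-u^2-g(\tilde x)>0$ and $\lim A(\tilde x_n)>\kappa+u^2$. Apply Lemma A.3 to $I=\{e:x_e\ge\tilde x_n\}$, and then apply Lemma A.2(b). With high probability, the first term is at least

$$N^{A(\tilde x_n)-u^2+\varphi(\theta)-o(1)}=N^{J+c'-o(1)}.$$

*The negative parts.* Put $z_e=|Z_e|/\sqrt{2L}$. Lemma A.2(b) holds for every fixed $\theta>0$. Together with part (a), it shows that on $\mathcal F$

$$(W_{e,k})_-\le N^{z_e^2/2+o(1)}\,\mathbb 1\{z_e\le2y+o(1)\}.$$

Bernstein's inequality gives $\mathbb P(z_e\ge z)\le N^{-(z-x_e)_+^2+o(1)}$, uniformly for bounded $z$. Dividing the range of $z_e$ into intervals of length $1/L$, we obtain $\mathbb E[(W_{e,k})_-\mathbb 1_{\mathcal F}]\le N^{g(x_e)+o(1)}$.

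If $x\ge c$ is the $j$-th largest of the $x_e$, then $N^{A(x)}\ge j$, so $N^{g(x)}\le N^{J+o(1)}/j$. We sum over $j$ and apply Markov's inequality. With high probability, the sum of the negative parts is at most $N^{J+c'/2}$.

*The small entries.* By Lemma A.1, the third term has nonnegative mean and variance at most

$$N^{1+\kappa+4yc+o(1)}\le N^{2h+2c+o(1)}.$$

With high probability, it is at least $-N^{h+2c}$.

Combining the three bounds, $T_k\ge N^{h+4c}$ with high probability. By (A.2), the critical value in (2.3) is at most $N^{h+o(1)}$. $\square$

## Appendix B. Proofs for Section 3

### B.1. The upper bound in Theorem 3.2

The bounds $t^*\lesssim s$ and $t^*\lesssim dM$ follow from $|\delta_e|\le2$ and (3.1). To prove $t^*\lesssim\psi$, use (2.1) with $B=\lfloor n/2\rfloor$ blocks of size two, no pilot sample, and $v_e=4$. Then $|w_{t,e}|\le B^{-1/2}$, $\mu_e=\sqrt B\delta_e/2$ and

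$$\mathbb P(|Z_e-\mu_e|\ge t)\le2\mathrm e^{-t^2/2}.$$

Lemma 3.1 gives $N\|\mathbf R\|_2\le s_*^2$. This is the only property of the model that we use below.

Reject if $|\{e:|Z_e|\ge C_1\sqrt k\}|\ge N\mathrm e^{-k}/2$ for some integer $k\ge1$, or if $T_k\ge C_1^ks_*$ for some even $k\ge2$. By Markov's inequality and Lemma A.1, the size is at most

$$\sum_{k\ge1}\big(4\mathrm e^{k-C_1^2k/2}+C_1^{-2k}\big),$$

which is at most $\alpha$ for a large constant $C_1$.

Now let $\|\mathbf U_1-\mathbf U_2\|_F^2\ge C\psi$ with $C$ large, so that $\|\mu\|_2^2\gtrsim Cs\log(1+s_*/s)$. Order the $|\mu_e|$ as $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$.

Suppose first that $\mu_{(j)}^2\ge8C_1^2\log(\mathrm eN/j)$ for some $j$. With $k=\lceil\log(\mathrm eN/j)\rceil$, we have $\mu_{(j)}\ge2C_1\sqrt k$. With probability at least $1-4\mathrm e^{-C_1^2/2}\ge1-\alpha$, at least $j/2\ge N\mathrm e^{-k}/2$ entries have $|Z_e|\ge C_1\sqrt k$, and the test rejects.

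Otherwise, $2\sqrt k\mu_{(j)}\le16C_1^2k+\frac12\log(\mathrm eN/j)$ for all $j$ and $k$. Lemma A.1 then gives $\operatorname{Var}(T_k)\le4s_*^2\mathrm e^{16C_1^2k}$. By Chebyshev's inequality, it suffices to find an even $k$ with $\mathbb ET_k\ge C_2^ks_*$, where $C_2$ depends only on $\alpha$. For even $k\le B$,

$$\mathbb ET_k\ge(\mathrm ek)^{-k/2}\sum_e\mu_e^k.$$

If $s>s_*$, then $\|\mu\|_2^2\gtrsim Cs_*$, and $k=2$ works. If $s\le s_*$, then $\sum_{j\le s}\log(\mathrm es_*/j)\le4s\log(1+s_*/s)$. So some $j\le s$ has $\mu_{(j)}^2\ge C_3\log(\mathrm es_*/j)$ with $C_3\asymp C$. Take $k=2\lceil\log(\mathrm es_*/j)\rceil$. Then $C_3k/4\le\mu_{(j)}^2\le B$ and $j\ge s_*\mathrm e^{-k/2}$. For large $C$, we obtain $k\le B$ and

$$\mathbb ET_k\ge s_*\big(C_3/(4\mathrm e^2)\big)^{k/2}\ge C_2^ks_*.\qquad\square$$

### B.2. The least favorable distributions

Given $1\le\ell\le dM$, choose integers $G,\nu\ge1$ and $p\ge0$ as follows.

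- If $\ell<d$, let $\nu=1$, let $p$ be maximal with $2^p\le\max\{1,\ell/2\}$, and let $G=\lfloor d/2^{p+1}\rfloor$.
- If $\ell\ge d$, let $G=1$ and $\nu=\max\{1,\lfloor\ell/(4d)\rfloor\}$, and let $p$ be maximal with $2^{p+1}\nu\le d$.

In both cases,

$$2^{p+1}G\nu\le d,\qquad2\nu\le M,\qquad\ell\lesssim2^p\nu^2\le\ell,\qquad Q:=2^pG^2\asymp d^2/\ell.$$

Under $\mathbb P_0$, let $V$ be uniform on $(0,1)$, let $z$ be uniform on $\mathbb F_2^p$, and let $\Xi_g,\Xi'_g$ ($g\le G$) be uniform signs, all independent. Build $\xi\in\{\pm1\}^d$ from three groups of coordinates. The left group has $\nu$ copies of $\Xi_g(-1)^{i\cdot z}$ for each $g\le G$ and $i\in\mathbb F_2^p$. The right group is built in the same way from the $\Xi'_g$. Any remaining coordinates are independent uniform signs. The observation is $X=V\xi$.

The product of a left and a right coordinate is one of the $Q$ orthonormal functions

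$$\chi_q=\Xi_g\Xi'_{g'}(-1)^{i\cdot z},\qquad q=(g,g',i).$$

Each $\chi_q$ arises from exactly $2^p\nu^2$ entries, which we call class $q$. All other products $\xi_i\xi_j$ are orthogonal to every $\chi_q$. Each $\chi_q$ is odd under the measure-preserving map $\Xi\mapsto-\Xi$.

For $f=\phi(V)\sum_q\theta_q\chi_q$ with $|f|\le1$, let $P_f$ be the law of $X$ when these variables have density $1+f$ with respect to $\mathbb P_0$. Then $V$ remains uniform, so the marginals of $X$ are continuous. For two independent observations, $\operatorname{sign}(X-X')$ equals $\xi$ if $V>V'$ and $-\xi'$ if $V<V'$. The Kendall's tau matrix of $P_f$ is therefore

$$\mathbf U(f)=2\,\mathbb E_0[V(1+f)\xi\xi^T].$$

We will use three properties.

1. $\|\mathbf U(f)\|_2\le2\|\mathbf U(0)\|_2=2\nu\le M$.
2. $\mathbf U(f)-\mathbf U(0)$ equals $2\theta_q\mathbb E[V\phi(V)]$ on class $q$, and vanishes outside the classes.
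3. For $e$ in class $q$, $\mathbb E[\Phi_e\mid X]=V\chi_q+O(\|f\|_\infty)$. Hence $\zeta_e=1/3+O(\|f\|_\infty)$.

In both lower bounds, the null hypothesis takes $f=0$ in both samples. We let the test observe the latent variables, which can only help it.

### B.3. The lower bound in Theorem 3.2

We perturb only the smaller sample. It suffices to find a prior on the alternative whose mixture likelihood ratio has second moment close to one. Below, $c\in(0,1/2)$ is a small constant depending on $\alpha$.

Take $\ell=\min\{s,dM\}$ and $K=\min\{\lfloor s/\ell\rfloor,Q\}\asymp s/\ell$. Form $K$ disjoint groups of $\lfloor Q/K\rfloor$ classes. Independently in each group, select one class uniformly and give it a uniform sign. This defines $\varepsilon\in\{0,\pm1\}^Q$. Put

$$f=\theta\sum_q\varepsilon_q\chi_q,\qquad\theta^2=c\min\Big\{\frac{\log(1+\sqrt Q/K)}n,\ \frac1{K\log(\mathrm eQ)}\Big\}.$$

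If $K=1$, replace the second term of the minimum by $1$; then $|f|\le1$ always. If $K>1$, then $\ell=dM$ and $G=1$, so $|f|$ depends only on $z$, which takes $Q$ values. By Hoeffding's inequality, the event $\mathcal G=\{\|f\|_\infty\le1\}$ has prior probability $\Pi(\mathcal G)\ge1-2\mathrm e^{-1/(2c)}$. We condition the prior on $\mathcal G$.

Let $\varepsilon,\varepsilon'$ be independent draws from the unconditioned prior. The second moment is at most $\Pi(\mathcal G)^{-2}$ times

$$\mathbb E\exp(n\theta^2\langle\varepsilon,\varepsilon'\rangle)=\Big(1+\frac{\cosh(n\theta^2)-1}{\lfloor Q/K\rfloor}\Big)^K\le\exp(c^2).$$

Here we used $\cosh t-1\le(\mathrm e^t-1)^2/2$ and $(1+x)^c-1\le cx$. The second moment is thus close to one for small $c$.

Each alternative has $K2^p\nu^2\le s$ differing entries and squared distance of order $s\theta^2$. Also $\sqrt Q/K\asymp d\sqrt\ell/s$, which gives $\log(1+\sqrt Q/K)\gtrsim\log(1+s_*/s)$ for both values of $\ell$. Hence $t^*\gtrsim\min\{\psi,s\}$ if $K=1$, which includes $s\le dM$. If $K>1$, we obtain $t^*\gtrsim\min\{\psi,dM/\log d\}$.

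For $s=N$, take instead $\ell=dM$ and $f=\theta\,\Xi_1\Xi_1'\varepsilon(z)$, where the $\varepsilon(z)$, $z\in\mathbb F_2^p$, are independent uniform signs and $\theta\le1$. By Parseval's identity, the squared distance is of order $dM\theta^2$. The second moment is at most

$$\mathbb E\exp(n\theta^2\langle\varepsilon,\varepsilon'\rangle/Q)\le\exp\{n^2\theta^4/(2Q)\}.$$

The choice $\theta^2=c\min\{1,\sqrt Q/n\}$ gives $t^*\gtrsim\min\{dM,s_*/n\}$, as required. If $M=2$ and $n=o(\sqrt d)$, the second moment tends to one even for $\theta=1$, which proves the last claim of Remark 3.5. $\square$

### B.4. Proof of Theorem 3.3(ii)

**Step (i).** We construct the prior. Take $\ell=\min\{dM,N^{1-\beta}\}$, so that $Q\asymp N^\lambda$ with $\lambda$ as in (2.4). Put $b=\beta/\lambda$, which lies in $(1/2,1]$. Fix $r'\in(r,\rho_\kappa(\beta))$ and set

$$\mu=\sqrt{2r'L},\qquad T=\sqrt{2\log Q},\qquad x=\sqrt{r'/\lambda}.$$

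Then $\mu=(x+o(1))T$ and $x^2<\rho(b)$.

Under the prior $\Pi$, the $\varepsilon_q$ are independent. Each equals $+1$ or $-1$ with probability $\pi/2$ each and is zero otherwise, where $\pi=\sqrt\omega N^{-\beta}=Q^{-b+o(1)}$. The expected support size is $K=Q\pi\asymp\sqrt\omega N^{\lambda-\beta}\to\infty$.

Index all $n_1+n_2$ observations by $t$. For $t$ in sample $a$, let $c_t=(-1)^{a-1}n_a^{-1}(1/n_1+1/n_2)^{-1/2}$, so that $\sum_tc_t^2=1$. The functions $\phi_q=\sqrt3V\chi_q$ are orthonormal and odd. Give observation $t$ the density $1+f_t$, where

$$f_t=\mu c_t\sum_q\varepsilon_q\phi_q.$$

There is a sequence $\vartheta\to0$ such that the set

$$\mathcal G=\{\varepsilon:\ K/2\le|\operatorname{supp}\varepsilon|\le2K,\ \max_t\|f_t\|_\infty\le\vartheta\}$$

has $\Pi(\mathcal G)\to1$. The support condition follows from Chebyshev's inequality. If $\beta\ge1-\kappa$, then $K\asymp\sqrt\omega$ and $\|f_t\|_\infty\lesssim\sqrt{\omega L/n}\to0$. If $\beta<1-\kappa$, then $G=1$ for large $d$. Hoeffding's inequality over the $Q$ values of $z$ then gives, with high probability, $\|f_t\|_\infty^2\lesssim KL^2/n\lesssim\sqrt\omega/L\to0$.

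For $\varepsilon\in\mathcal G$, the number of differing entries is of order $\sqrt\omega N^{1-\beta}$. By properties 1–3, each has $|\delta_e|/\sigma_e=(1+o(1))\mu$, and the pair lies in $\mathbb A(\beta,r)\cap\mathcal P(M)$ for large $n$.

**Step (ii).** We reduce the claim to a moment bound. Let $\mathcal L_\varepsilon=\prod_t(1+f_t)$. For $\varepsilon,\varepsilon'$, let $I(\varepsilon,\varepsilon')=\{q:\varepsilon_q=\varepsilon_q'\ne0\}$. Suppose that there are events $\Omega_\varepsilon$ and a constant $y<2b-1$ such that, uniformly on $\mathcal G$,

$$\mathbb P_\varepsilon(\Omega_\varepsilon)\to1,\qquad\mathbb E_0[\mathcal L_\varepsilon\mathcal L_{\varepsilon'}\mathbb 1_{\Omega_\varepsilon}]\le Q^{(y+o(1))|I(\varepsilon,\varepsilon')|}.\tag{B.1}$$

Then $\tilde{\mathcal L}=\int_{\mathcal G}\mathcal L_\varepsilon\mathbb 1_{\Omega_\varepsilon}\,d\Pi$ has $\mathbb E_0\tilde{\mathcal L}\to1$. Under $\Pi\otimes\Pi$, the size of $I(\varepsilon,\varepsilon')$ is binomial with parameters $Q$ and $\pi^2/2$. Therefore

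$$\mathbb E_0\tilde{\mathcal L}^2\le\exp(\pi^2Q^{1+y+o(1)})\to1.$$

So $\tilde{\mathcal L}\to1$ in $L^1(\mathbb P_0)$, and the same holds without the truncation. The average power of any test over $\mathcal G$ is then at most its size plus $o(1)$, which is the claim.

Orthonormality gives $\mathbb E_0\mathcal L_\varepsilon\mathcal L_{\varepsilon'}\le\exp(\mu^2\langle\varepsilon,\varepsilon'\rangle)$, and $\langle\varepsilon,\varepsilon'\rangle\le|I(\varepsilon,\varepsilon')|$. If $x^2<b-1/2$, then (B.1) holds without truncation and with $y=2x^2$. Otherwise, $x^2<\rho(b)$ forces

$$1/2<x<1,\qquad(1-x)^2>1-b.\tag{B.2}$$

**Step (iii).** We prove (B.1) under (B.2). For nonempty $I\subset\operatorname{supp}\varepsilon$, let $g_{t,I}$ be the function $Tc_t\sum_{q\in I}\varepsilon_q\phi_q$ of observation $t$, clipped to $[-\sqrt\vartheta,\sqrt\vartheta]$. Define

$$\Omega_\varepsilon=\Big\{\sum_tg_{t,I}\le T^2|I|\ \text{ for all nonempty }I\subset\operatorname{supp}\varepsilon\Big\}.$$

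Put $s_t=T^2c_t^2|I|$. Clipping changes a number $u$ by at most $u^2/\sqrt\vartheta$. Hence

$$\mathbb E_0g_{t,I}^2\le s_t,\qquad\mathbb E_0f_tg_{t,I}=\mu Tc_t^2|I|+O(\sqrt\vartheta s_t)=(x+o(1))s_t.$$

The same holds for the function $f_t'$ of any $\varepsilon'\in\mathcal G$ that agrees with $\varepsilon$ on $I$. The functions $f_t$, $f'_t$, $g_{t,I}$ and $f_tf_t'g_{t,I}$ are odd, so they have mean zero. For $|\theta|\le1$, Taylor expansion now gives

$$\mathbb E_0\big[(1+f_t)(1+f_t')\mathrm e^{\theta g_{t,I}}\big]\le\exp\Big\{\mathbb E_0f_tf_t'+\theta\,\mathbb E_0(f_t+f_t')g_{t,I}+\big(\theta^2/2+o(1)\big)s_t\Big\}.\tag{B.3}$$

This inequality also holds with $f_t'=0$.

Use (B.3) first with $f_t'=0$ and $\theta=1-x$. Markov's inequality gives

$$\mathbb P_\varepsilon\Big(\sum_tg_{t,I}>T^2|I|\Big)\le Q^{-((1-x)^2+o(1))|I|}.$$

The support has size $Q^{1-b+o(1)}$. By (B.2), the sum of these bounds over all nonempty $I$ tends to zero. Thus $\mathbb P_\varepsilon(\Omega_\varepsilon)\to1$.

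Next let $I=I(\varepsilon,\varepsilon')$. If $I$ is empty, the untruncated bound of Step (ii) suffices. Otherwise,

$$\mathbb 1_{\Omega_\varepsilon}\le\exp\Big\{(2x-1)\Big(T^2|I|-\sum_tg_{t,I}\Big)\Big\}.$$

Using (B.3) with $\theta=1-2x$, we obtain

$$\mathbb E_0[\mathcal L_\varepsilon\mathcal L_{\varepsilon'}\mathbb 1_{\Omega_\varepsilon}]\le\exp\Big\{T^2|I|\Big(x^2-\frac{(2x-1)^2}2+o(1)\Big)\Big\}=Q^{(1-2(1-x)^2+o(1))|I|}.$$

By (B.2), $y=1-2(1-x)^2$ is smaller than $2b-1$. This proves (B.1) and the theorem. $\square$
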